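# Risk Attribution in Connectedness Networks: Innovation Tails and Admissible Exponents

Claude

*Autonomous unpublished manuscript*

## Abstract

A connectedness network can credit each source with the sum of the $r$th powers of its absolute responses. The choice $r=2$ gives the variance decomposition, and $r=1$ gives cumulative deviation. We determine which exponents measure forecast-error risk. For iid symmetric innovations, call an additive score on paths of all finite lengths a *risk account* if it never assigns more to an error that is stochastically smaller in absolute value. Without moment, density or tail assumptions, we find the exact set of degrees $r>0$ for which a risk account exists. The set depends only on whether variance is finite and on four growth indices of the innovation law. Outside it, every score of degree $r$ reverses stochastic dominance by arbitrarily large factors. For Student innovations with $\nu$ degrees of freedom, the set is $\{\nu\}$ if $\nu\le2$ and $\{2,\nu\}$ otherwise. It is $[1,2]$ for bounded innovations and empty for slowly varying tails. Under multivariate regular variation with index $\nu\ne2$ and a bounded-density condition, we also find all risk accounts, homogeneous or not. For elliptical innovations in this class with $\nu<2$, all accounts give the generalized responses the same network, and its exponent is the tail index.

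## 1 Introduction

Connectedness tables report how much of a market's forecast error comes from each other market. The standard table allocates variance (Pesaran and Shin 1998; Diebold and Yilmaz 2012, 2014). Zhu, Shao, Li, Liu and Hu (2026) identify two difficulties with it. Heavy tails can remove its covariance input, and summing absolute responses in place of squared responses can reverse its priorities. They treat these as separate choices. Their rank-amplitude connectedness (RAC) combines a rank-based scatter matrix with absolute responses.

Which exponent should be used if the table is meant to allocate risk? Is there a correct table when variance is infinite? We show that both answers come from the tail of the innovation law.

Consider the funding example of Zhu et al. One source moves a spread by 100 basis points for one day. Another moves it by 20 basis points for ten days. After one isolated shock, the second source produces twice the cumulative deviation. Now let new shocks arrive daily from a symmetric $\nu$-stable law. The two contributions to each day's spread have the same shape, with scales $100$ and $20\cdot10^{1/\nu}$. When $\nu>\log10/\log5\approx1.43$, the second is less likely to exceed every positive threshold. Even a desk that pays for absolute deviations then expects to lose less from it.

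This suggests a minimal requirement. If one contribution is less likely than another to exceed every threshold, it should not receive a larger score. For stable laws, a scaling identity shows that the exponent must be $\nu$. Other laws have no such identity, and dominance at every threshold is rare, so one might expect the requirement to exclude little.

Theorem 1 determines exactly what it excludes, for every symmetric innovation law in every dimension. Admissible exponents have three origins: a finite variance, a single large shock, and several shocks acting in the same direction. At any other exponent, a score can favor one contribution by an arbitrary factor although that contribution is stochastically smaller by an arbitrary factor. Within the Student family, cumulative deviation passes only at the Cauchy law.

Theorem 2 drops the power form. Under regular variation with index $\nu\neq2$ and a bounded-density condition, the only accounts are nonnegative combinations of variance, when it exists, and the tail constant. Below index two, the account is unique up to scale. This gives the infinite-variance network a population definition that involves no choice of attribution rule.

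The closest work concerns monotone additive statistics. Mu, Pomatto, Strack and Tamuz (2024) characterize them for bounded variables and for variables with all exponential moments. Fritz, Mu and Tamuz (2026) show that only multiples of the mean survive on $L^p$ for $1\le p<\infty$, and that none survive for $p<1$. They also show that tail constants are monotone and additive on suitable heavy-tailed domains. Whitmeyer (2026) studies monotonicity in the convex order. Virta (2018) characterizes covariance among additive scatter functionals under a continuity condition. The domains in these characterizations allow one to add auxiliary noise or pass to a Gaussian limit. Our domain contains only linear forms in one given innovation law, so every comparison must be built from that law.

Our order is the peakedness order of Birnbaum (1948), which Bickel and Lehmann (1976) use to define dispersion. Proschan (1965), Ibragimov (2009), Yu (2011), and Chen, Embrechts and Wang (2025) give stochastic comparisons of weighted sums within particular classes of laws. We ask which additive functions of the weights every such comparison must respect. The score $\sum_h|x_h|^\nu$ itself is the dispersion criterion of Cline and Brockwell (1985). Our contribution concerning it is uniqueness.

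Three ideas in the proofs come from earlier work. We use the Pólya peaks of Drasin and Shea (1972). We average over dilations, as Lindenstrauss and Tzafriri (1973) do to find copies of $\ell^r$ in Orlicz spaces. We also pass from dominance of repeated sums to a representation, following Aubrun and Nechita (2009) and Mu et al. (2024). The main new tool is Lemma EC.5. It upgrades a tail comparison to dominance at every threshold, at controlled cost, even for discrete or singular laws.

Section 2 defines risk accounts. Section 3 characterizes their exponents. Section 4 identifies the population network under regular variation. Proofs are in the Electronic Companion.

## 2 Risk accounts for response paths

### 2.1 Forecast errors and source contributions

Let $\varepsilon,\varepsilon_0,\varepsilon_1,\ldots$ be iid in $\mathbb R^K$. Throughout, $\varepsilon$ has the same law as $-\varepsilon$ and is not almost surely zero. Its coordinates may be dependent and may have different distributions.

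A *path* is a finite sequence $a=(a_0,\ldots,a_{H-1})$ in $\mathbb R^K$, of any length $H$. It generates the error

$$U_a=\sum_{h}a_h^\top\varepsilon_h .$$

Take a linear system with propagation matrices $\Phi_0=I,\Phi_1,\ldots$. The $H$-step forecast error of recipient $i$ corresponds to $a_h=\Phi_h^\top e_i$. For a scatter matrix $S$ with positive diagonal, the generalized responses and shares of Zhu et al. are

$$x_{ijh}=\frac{e_i^\top\Phi_hSe_j}{\sqrt{s_{jj}}},\qquad C_{ij}(S,r)=\frac{\sum_h|x_{ijh}|^r}{\sum_k\sum_h|x_{ikh}|^r}.$$

The variance network is $C(\Sigma,2)$, where $\Sigma$ is the innovation covariance. RAC is $C(\Omega^\dagger,1)$, where $\Omega^\dagger$ combines marginal median absolute deviations with Kendall correlations.

The *contribution* of source $j$ to recipient $i$ is

$$U_{ij}=U_{a^{ij}},\qquad a^{ij}_h=x_{ijh}\,e_j/\sqrt{s_{jj}}. \tag{1}$$

For diagonal $S$, the contributions sum to the forecast error. For Gaussian innovations and $S=\Sigma$, $U_{ij}$ is the conditional mean of the forecast error given the shocks to source $j$.

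### 2.2 Additivity, dominance and units

Write $U\preceq U'$ when

$$P(|U|>t)\le P(|U'|>t)\quad\text{for all }t\ge0.$$

Equivalently, every nonnegative loss that increases with the size of the error has no greater expectation under $U$ than under $U'$.

A *score* is a function $V(a)=\sum_hv(a_h)$, where $v:\mathbb R^K\to[0,\infty)$ is not identically zero. This is the additivity across periods assumed by Zhu et al. A score is a *risk account* if

$$U_a\preceq U_b\quad\Longrightarrow\quad V(a)\le V(b). \tag{2}$$

Its network has entries $V(a^{ij})/\sum_kV(a^{ik})$ whenever the denominator is positive. A score has *degree* $r>0$ if $v(tz)=|t|^rv(z)$ for all $t$ and $z$.

Degree expresses invariance to units. Suppose rescaling all responses by $t>0$ multiplies a risk account by a common factor $\kappa(t)>0$, so that shares are unchanged. Then $\kappa$ is multiplicative, and (2) makes it nondecreasing. Hence $\kappa(t)=t^r$ for some $r\ge0$. We exclude $r=0$, which ignores the size of a response.

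For $K=1$, a score of degree $r$ is a multiple of $\sum_h|a_h|^r$. The scalar case therefore decides whether the rule behind $C(S,r)$ respects dominance among sources that share a standardized law.

## 3 Admissible attribution exponents

### 3.1 Tail and quantile indices

Define the tail and its quantile function by

$$G(t)=P(\|\varepsilon\|>t),\qquad q(s)=\inf\{t\ge0:G(t)\le e^{-s}\}.$$

For an eventually positive monotone function $m$, the lower and upper Matuszewska indices are

$$\underline i(m)=\sup\{d:\ m(\lambda t)\ge c\lambda^dm(t)\},\qquad \overline i(m)=\inf\{d:\ m(\lambda t)\le c\lambda^dm(t)\}.$$

Each inequality must hold for some $c>0$, all $\lambda\ge1$ and all $t$ above some threshold (Bingham, Goldie and Teugels 1987). The indices may be infinite. For a regularly varying function, both equal its index.

Let $\alpha\le\beta$ be the indices of $1/G$, with $\alpha=\beta=\infty$ for bounded innovations. Let $\gamma_-\le\gamma_+$ be the indices of $q$. All four lie in $[0,\infty]$.

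### 3.2 The characterization

Let $\mathcal R$ be the set of $r\in(0,\infty)$ satisfying at least one of the following conditions:

$$\begin{aligned}
&\text{(variance)}&& r=2\ \text{ and }\ E\|\varepsilon\|^2<\infty;\\
&\text{(single shock)}&& \alpha\le r\le\beta;\\
&\text{(accumulation)}&& \gamma_-\le 1-1/r\le\max\{\gamma_+,1/2\}.
\end{aligned}$$

**Theorem 1 (Admissible exponents).** *Let the innovations be iid, symmetric and not almost surely zero, and let $r>0$.*

1. *A risk account of degree $r$ exists if and only if $r\in\mathcal R$.*
2. *If $r\notin\mathcal R$, then for every score $V$ of degree $r$ and every $\eta>0$ there are paths $a,b$ with*
$$V(a)>0,\qquad V(b)\le\eta V(a),\qquad U_a\preceq\eta\,U_b .$$

The theorem also covers nonconstant asymmetric innovations if the spread of an error is measured by the difference of two independent copies. This replaces $\varepsilon$ by $\varepsilon_0-\varepsilon_1$ and leaves $\mathcal R$ unchanged (Lemma EC.1).

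**Table 1. Admissible exponents by tail regime.**

| Tail of $\lVert\varepsilon\rVert$ | $\alpha=\beta$ | $\gamma_-=\gamma_+$ | $\mathcal R$ |
|---|---|---|---|
| Bounded | $\infty$ | $0$ | $[1,2]$ |
| $\exp(-t^p)$, $p>2$ | $\infty$ | $1/p$ | $[p/(p-1),\,2]$ |
| Gaussian | $\infty$ | $1/2$ | $\{2\}$ |
| $\exp(-t^p)$, $1<p<2$ | $\infty$ | $1/p$ | $\{2,\ p/(p-1)\}$ |
| $\exp(-t^p)$, $0<p\le1$ | $\infty$ | $1/p$ | $\{2\}$ |
| Lognormal | $\infty$ | $\infty$ | $\{2\}$ |
| Regularly varying, $\nu>2$ | $\nu$ | $\infty$ | $\{2,\nu\}$ |
| Regularly varying, $0<\nu\le2$ | $\nu$ | $\infty$ | $\{\nu\}$ |
| Slowly varying | $0$ | $\infty$ | $\varnothing$ |

The set need not be an interval. With Student innovations of index three, squares and cubes both respect dominance, but no power strictly between them does.

**Corollary 1 (Cumulative deviation and response energy).** *Under the conditions of Theorem 1, degree one is admissible exactly when $\alpha\le1\le\beta$ or $\gamma_-=0$. Degree two is admissible exactly when $\beta\ge2$. Some positive degree is admissible exactly when $\beta>0$.*

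Cumulative deviation thus has a risk interpretation in two situations, typified by Cauchy shocks and by bounded shocks. For bounded scalar shocks it measures the worst case. When $\beta<2$, no quadratic score is a risk account, so replacing covariance by a robust scatter matrix cannot restore that interpretation to squared responses.

### 3.3 Dominated sources with almost the entire share

These failures occur in stable vector autoregressions with known parameters.

**Corollary 2 (Network reversals).** *Let the innovation coordinates be independent copies of a symmetric variable $X$ that is not almost surely zero. Compute $\mathcal R$ and the indices from $X$. Let $S$ be a positive multiple of the identity, and fix $\eta\in(0,1)$.*

1. *If $r\notin\mathcal R$, there are a stable three-variable VAR of finite order and a horizon $H$ for which $C_{12}(S,r)>1-\eta$ but $U_{12}\preceq\eta U_{13}$.*
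2. *Suppose $X$ has a bounded density, $\alpha>1$ and $\gamma_->0$. There is a stable VAR(1), in sufficiently many variables, such that for every $H\ge2$,*
$$\sum_{j\ne1}C_{1j}(S,1)>1-\eta\qquad\text{but}\qquad\sum_{j\ne1}U_{1j}\preceq\eta\,U_{11}.$$

Rank scatter and covariance are multiples of the identity here whenever they are defined. Part 2 includes Gaussian innovations and Student innovations with $\nu>1$. It concerns the source-breadth mechanism of Zhu et al.: many small channels can give a recipient an external share near one while their combined contribution is stochastically negligible.

## 4 The population network under regular variation

### 4.1 All risk accounts

Suppose $\varepsilon$ is multivariate regularly varying with index $\nu>0$. That is, $G$ varies regularly with index $-\nu$, and the law of $\varepsilon/\|\varepsilon\|$ given $\|\varepsilon\|>t$ converges to a probability measure $\Lambda$. The standard tail formula for independent sums (Resnick 2007) gives

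$$\lim_{t\to\infty}\frac{P(|U_a|>t)}{G(t)}=\tau(a):=\sum_h\int|a_h^\top\theta|^\nu\,\Lambda(d\theta). \tag{3}$$

For $\nu>2$, also write $\sigma^2(a)=\sum_ha_h^\top\Sigma a_h$. The next theorem assumes neither homogeneity nor continuity of the score.

**Theorem 2 (Variance and tail constant exhaust the accounts).** *Let the innovations be iid, symmetric and multivariate regularly varying with index $\nu\in(0,2)\cup(2,\infty)$. Suppose some linear combination of their coordinates has a bounded density.*

1. *If $\nu<2$, the risk accounts are exactly $c\,\tau$ with $c>0$.*
2. *If $\nu>2$, they are exactly $c_1\sigma^2+c_2\tau$ with $c_1,c_2\ge0$ not both zero.*

Below index two, the source contributions determine the network. Above index two, one choice remains: the weight on ordinary fluctuations relative to extreme events.

### 4.2 Elliptical innovations

**Corollary 3 (The network below the covariance boundary).** *Suppose, in addition to the conditions of Theorem 2, that the innovations are elliptical with positive-definite shape matrix. Define contributions by (1) with $S=\Omega^\dagger$.*

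1. *If $\nu<2$, every risk account gives the network $C(\Omega^\dagger,\nu)$.*
2. *If $\nu>2$, each row of the network of a risk account is a convex combination of the corresponding rows of $C(\Sigma,2)$ and $C(\Sigma,\nu)$.*

The infinite-variance network keeps the rank scatter of Zhu et al. and replaces their exponent one by $\nu$. Shares are continuous in propagation, scatter and exponent. Consistent estimators of those three inputs therefore give a consistent estimator of this network.

Zhu et al. report median bias-corrected tail indices of about 3.5 to 3.6 in their primary specification. In an iid regularly varying model with such an index, the admissible degrees are two and that index. The admissible alternative to squaring then gives more weight to concentrated responses, whereas RAC gives less.

## 5 Conclusion

Once a connectedness table is required to respect stochastic dominance, the innovation law determines which attribution exponents are available. Under the regular-variation and density conditions of Theorem 2, it determines the account itself when $\nu<2$.

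These results concern risk from recurring shocks. Cumulative deviation remains a valid description of the response to one isolated shock. We also take shock directions as given and do not address their structural identification. Condition (2) ranges over paths of all finite lengths, so a fixed horizon with a fixed number of sources may admit further scores. That case, serially dependent innovations, and the boundary $\nu=2$ in Theorem 2 are not treated here.

## References

Aubrun, G., and I. Nechita (2009). Stochastic domination for iterated convolutions and catalytic majorization. *Ann. Inst. H. Poincaré Probab. Statist.* 45.

Bickel, P. J., and E. L. Lehmann (1976). Descriptive statistics for nonparametric models III: Dispersion. *Ann. Statist.* 4.

Bingham, N. H., C. M. Goldie, and J. L. Teugels (1987). *Regular Variation*. Cambridge University Press.

Birnbaum, Z. W. (1948). On random variables with comparable peakedness. *Ann. Math. Statist.* 19.

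Chen, Y., P. Embrechts, and R. Wang (2025). An unexpected stochastic dominance: Pareto distributions, dependence, and diversification. *Oper. Res.* 73.

Cline, D. B. H., and P. J. Brockwell (1985). Linear prediction of ARMA processes with infinite variance. *Stochastic Process. Appl.* 19.

Diebold, F. X., and K. Yilmaz (2012). Better to give than to receive: Predictive directional measurement of volatility spillovers. *Int. J. Forecast.* 28.

Diebold, F. X., and K. Yilmaz (2014). On the network topology of variance decompositions. *J. Econometrics* 182.

Drasin, D., and D. F. Shea (1972). Pólya peaks and the oscillation of positive functions. *Proc. Amer. Math. Soc.* 34.

Fritz, T., X. Mu, and O. Tamuz (2026). Monotone additive statistics on heavy-tailed convolution semigroups. arXiv:1912.01733, July 2026 version.

Heyde, C. C. (1968). On large deviation probabilities in the case of attraction to a non-normal stable law. *Sankhyā A* 30.

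Ibragimov, I. A., and Yu. V. Linnik (1971). *Independent and Stationary Sequences of Random Variables*. Wolters-Noordhoff.

Ibragimov, R. (2009). Portfolio diversification and value at risk under thick-tailedness. *Quant. Finance* 9.

Lindenstrauss, J., and L. Tzafriri (1973). On Orlicz sequence spaces III. *Israel J. Math.* 14.

Mu, X., L. Pomatto, P. Strack, and O. Tamuz (2024). Monotone additive statistics. *Econometrica* 92.

Nagaev, S. V. (1979). Large deviations of sums of independent random variables. *Ann. Probab.* 7.

Pesaran, M. H., and Y. Shin (1998). Generalized impulse response analysis in linear multivariate models. *Econ. Lett.* 58.

Petrov, V. V. (1995). *Limit Theorems of Probability Theory*. Oxford University Press.

Proschan, F. (1965). Peakedness of distributions of convex combinations. *Ann. Math. Statist.* 36.

Resnick, S. I. (2007). *Heavy-Tail Phenomena*. Springer.

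Virta, J. (2018). On characterizations of the covariance matrix. arXiv:1810.01147, revised version.

Whitmeyer, M. (2026). Two moments for risk-monotone additive statistics. arXiv:2608.10883.

Yu, Y. (2011). Some stochastic inequalities for weighted sums. *Bernoulli* 17.

Zhu, Y., J. Shao, D. Li, D. Liu, and X. Hu (2026). Financial connectedness: Heavy tails and response attribution. arXiv:2611.11350.

---

# Electronic Companion

Section EC.1 collects facts about tails. Section EC.2 constructs an account for each $r\in\mathcal R$, and Section EC.3 excludes every other exponent. Section EC.4 treats regular variation. The letters $c$ and $C$, without arguments, denote positive constants that may change between occurrences.

## EC.1 Tails, quantiles and peaks

By right continuity, $q(s)\le t$ if and only if $G(t)\le e^{-s}$. Hence $\|\varepsilon\|$ has the law of $q(\xi)$ for a standard exponential variable $\xi$, and

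$$G(q(s))\le e^{-s}\le P(\|\varepsilon\|\ge q(s)). \tag{EC.1}$$

For independent symmetric variables $Y_h$, we use Lévy's inequality

$$P\Big(\Big|\sum_hY_h\Big|>t\Big)\ge\tfrac12P\big(\max_h|Y_h|>t\big). \tag{EC.2}$$

**Lemma EC.1 (Equivalent tails).** *Suppose two tail functions satisfy $G_1(t)\le LG_2(t/L)$ and $G_2(t)\le LG_1(t/L)$ for some $L\ge1$ and all large $t$. Then they have the same four indices and the same set $\mathcal R$.*

*Proof.* Boundedness and finiteness of the second moment are shared. In the unbounded case, for $\lambda\ge L^2$ and large $t$,

$$L^{-2}\frac{G_2(L\lambda t)}{G_2(t/L)}\le\frac{G_1(\lambda t)}{G_1(t)}\le L^2\frac{G_2(\lambda t/L)}{G_2(Lt)}.$$

Thus each power bound for $G_2$ transfers to $G_1$, with monotonicity covering $1\le\lambda\le L^2$. The roles of the two tails can be exchanged. Also $q_1(s)\le Lq_2(s+\log L)\le Lq_2(2s)$ for large $s$, and conversely. The same argument then applies to the quantile indices. ∎

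For the asymmetric extension in Section 3.2, the lemma applies because $\frac12G(2t)\le P(\|\varepsilon_0-\varepsilon_1\|>t)\le2G(t/2)$ for large $t$.

The next lemma is a form of the theorem of Drasin and Shea (1972). We give a proof that covers bounded functions and infinite indices.

**Lemma EC.2 (Pólya peaks).** *Let $m$ be monotone and eventually positive. Let $d$ be finite with $\underline i(m)\le d\le\overline i(m)$. There are $t_k\to\infty$ such that*

$$\limsup_k\frac{m(ut_k)}{m(t_k)}\le u^d\qquad\text{for every }u>0.$$

*Proof.* Put $F(z)=\log m(e^z)-dz$. It suffices to find, for each $k$, arbitrarily large points $z_k$ such that $F\le F(z_k)+1/k$ on $[z_k-k,z_k+k]$.

Suppose this fails. Then there are $\eta,L>0$ and $z_*$ such that $F$ is locally bounded on $[z_*-L,\infty)$, and every $z\ge z_*$ has a successor within distance $L$ at which $F$ is larger by more than $\eta$. Follow successors until the chain falls below $z_*$. By local boundedness, each chain either ends in $[z_*-L,z_*)$ or tends to infinity.

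By monotonicity of $m$, each $z'\ge z_*$ is an endpoint of a closed interval of length $L$ on which $F\le F(z')+|d|L$. No chain can jump over this interval. If the chain from $z$ visits it, counting steps gives

$$F(z')\ge F(z)+\frac\eta L|z-z'|-\eta-|d|L. \tag{EC.3}$$

Suppose some chain tends to infinity. Then (EC.3) shows that $F(z')\to\infty$. Chains from large $z$ therefore cannot end in $[z_*-L,z_*)$, so (EC.3) holds for all large $z$ and all $z'\ge z$. This gives $\underline i(m)\ge d+\eta/L$.

Otherwise every chain ends, and (EC.3) holds whenever $z\ge z'\ge z_*+L$. This gives $\overline i(m)\le d-\eta/L$. Both conclusions contradict the hypothesis. ∎

**Lemma EC.3 (An exponential moment).** *Let $0<g<1$ and $p=1/(1-g)$. For standard exponential $\xi$ and all real $\lambda$,*

$$\log E\cosh\{\lambda(1+\xi)^g\}\le C|\lambda|^p+C\,\mathbf 1\{g>1/2\}.$$

*Proof.* Young's inequality gives $|\lambda|(1+\xi)^g\le(1+\xi)/2+C|\lambda|^p$. The left side is therefore at most $C+C|\lambda|^p$, which suffices if $g>1/2$ or $|\lambda|\ge1$. Otherwise $p\le2$, and $\cosh(\lambda y)-1\le\lambda^2(\cosh y-1)$ gives the bound $C\lambda^2\le C|\lambda|^p$. ∎

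## EC.2 Constructing the admissible accounts

Fix a free ultrafilter on the positive integers and write $\lim^*$ for limits along it. These limits exist in $[0,\infty]$ and preserve inequalities, finite sums and finite minima.

### EC.2.1 Averaging over units

**Lemma EC.4 (From a power bound to exact degree).** *Suppose $a\mapsto\sum_hf(a_h)$ is a risk account and, for all $z\in\mathbb R^K$,*

$$f(z)\le C\|z\|^r,\qquad f(z)\le\sum_{j=1}^Kf(K\|z\|e_j). \tag{EC.4}$$

*Then a risk account of degree $r$ exists.*

*Proof.* By (2), $f$ is even and nondecreasing along rays. Thus $\psi_z(u)=e^{-ru}f(e^uz)$ is measurable, and it is bounded in $u$. Put

$$I_L(z)=\int_{-L}^L\psi_z(u)\,du,\qquad D_L=\sum_jI_L(e_j).$$

Since $f$ is nonzero, the second bound in (EC.4) shows that $D_L$ increases to a limit in $(0,\infty]$. For fixed $t>0$,

$$I_L(tz)=t^r\int_{-L+\log t}^{L+\log t}\psi_z(u)\,du=t^rI_L(z)+o(D_L). \tag{EC.5}$$

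Indeed, the error is bounded, which suffices when $D_L\to\infty$. When $D_L$ is bounded, (EC.4) makes every $\psi_z$ integrable, and the error tends to zero.

Set $v(z)=\lim^*_LI_L(z)/D_L$. By (EC.4) and (EC.5), $v(z)\le(K\|z\|)^r$ and $v$ has degree $r$. Also $\sum_jv(e_j)=1$. If $U_a\preceq U_b$, then $\sum_hf(e^ua_h)\le\sum_hf(e^ub_h)$ for every $u$. Integrating against $e^{-ru}$ and passing to the limit proves (2). ∎

### EC.2.2 Proof of existence in Theorem 1

If $E\|\varepsilon\|^2<\infty$, variance is a risk account of degree two. In each other case we construct a function $f$ for Lemma EC.4. We use

$$|z^\top\varepsilon|\le\|z\|\,\|\varepsilon\|\le K\|z\|\max_j|e_j^\top\varepsilon|. \tag{EC.6}$$

*Single shock: $\alpha\le r\le\beta$.* Here $G$ is positive and has indices $-\beta$ and $-\alpha$. Lemma EC.2 gives $t_k\to\infty$ with $\limsup_kG(ut_k)/G(t_k)\le u^{-r}$ for all $u>0$. Define

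$$\ell(u)=\min\{(|u|-1)_+,1\},\qquad F(U)=\lim\nolimits^*_k\frac{E\ell(U/t_k)}{G(t_k)},\qquad f(z)=F(z^\top\varepsilon).$$

The functional $F$ respects $\preceq$. Since $\ell(u)\le\mathbf 1\{|u|>1\}$, we have $f(z)\le\|z\|^r$. Inequality (EC.6) gives the second bound in (EC.4) and also $\sum_jf(2Ke_j)\ge1$.

It remains to show that $F(U_a)=\sum_hf(a_h)$. Choose $\delta>0$ with $\delta\sum_h\|a_h\|\le1$, and put

$$\Delta_k=\Big|\ell(U_a/t_k)-\sum_h\ell(a_h^\top\varepsilon_h/t_k)\Big|,\qquad R_{hk}=\min\Big\{1,\sum_{l\ne h}|a_l^\top\varepsilon_l|/t_k\Big\}.$$

Then $\Delta_k=0$ unless $\|\varepsilon_h\|>\delta t_k$ for some $h$. Because $\ell$ is 1-Lipschitz, bounded by one and zero at the origin, $\Delta_k\le HR_{hk}$ for every $h$. Independence and dominated convergence give

$$E\Delta_k\le H\,G(\delta t_k)\sum_hER_{hk}=o(G(t_k)).$$

*Accumulation with $g:=1-1/r\in[\gamma_-,\gamma_+]$.* Lemma EC.2 gives $s_k\to\infty$ with $\limsup_kq(us_k)/q(s_k)\le u^g$ for all $u>0$. Define

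$$J_U(u)=\lim\nolimits^*_k\frac{-\log P(|U|\ge u\,q(s_k))}{s_k},\qquad F(U)=\sup_{u\ge0}\{u-J_U(u)\},$$

and $f(z)=F(z^\top\varepsilon)$. The functional $F$ is nonnegative and respects $\preceq$.

Let $U,U'$ be independent and symmetric. For $w,w'\ge0$,

$$P(|U+U'|\ge w+w')\ge\tfrac14P(|U|\ge w)P(|U'|\ge w').$$

Hence $F(U+U')\ge F(U)+F(U')$. Conversely, fix an integer $n\ge1$. If $|U+U'|\ge w$, then for some $0\le i<n$ we have $|U|\ge iw/n$ and $|U'|\ge(n-1-i)w/n$. Therefore

$$J_{U+U'}(u)\ge\min_i\Big\{J_U\Big(\frac{iu}n\Big)+J_{U'}\Big(\frac{(n-1-i)u}n\Big)\Big\}\ge u-\frac un-F(U)-F(U').$$

Letting $n\to\infty$ proves that $F$ is additive.

If $u>\|z\|^r$, then $\|z\|u^g<u$, so $\|z\|q(us_k)<u\,q(s_k)$ for large $k$. By (EC.1), $J_{z^\top\varepsilon}(u)\ge u$. Hence $f(z)\le\|z\|^r$.

A union bound in (EC.6) gives $f(z)\le\max_jf(K\|z\|e_j)$. Finally, (EC.1) and (EC.6) give $\min_jJ_{2Ke_j^\top\varepsilon}(2)\le1$, so $f$ is nonzero.

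*Accumulation with $\gamma_+<g:=1-1/r\le1/2$.* Here $q(s)\le C(1+s)^g$ for all $s\ge0$. Put $f(z)=\log E\cosh(z^\top\varepsilon)$, which is not identically zero. Lemma EC.3 gives $f(z)\le C\|z\|^r$.

The functional $\log E\cosh U$ respects $\preceq$. It is additive on independent symmetric variables because $E\cosh U=Ee^U$. Convexity gives $f(z)\le K^{-1}\sum_jf(Kz_je_j)$, which implies the second bound in (EC.4).

These cases cover $\mathcal R$. ∎

## EC.3 Excluding the remaining exponents

### EC.3.1 Reduction to one source

Let $V$ have degree $r\notin\mathcal R$, and choose $z_0$ with $v(z_0)>0$. Let $X$ be the error generated by the path $a^*=(z_0,e_1,\ldots,e_K)$. Then $V(a^*)>0$. A union bound and (EC.2) give

$$P(|X|>t)\le(K+1)G(t/C),\qquad G(t)\le2K\,P(|X|>t/\sqrt K).$$

By Lemma EC.1, $X$ and $\varepsilon$ have the same indices and the same set $\mathcal R$. Throughout Section EC.3, $G$ and $q$ refer to $X$.

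Let $X_h$ be independent copies of $X$. For a finite real sequence $x$, write

$$W_x=\sum_hx_hX_h,\qquad N(x)=\sum_h|x_h|^r .$$

Concatenating the paths $x_ha^*$ gives an error distributed as $W_x$, with score $V(a^*)N(x)$. It is therefore enough to prove:

$$\text{for every }\eta>0\text{ there are }x\ne0\text{ and }y\text{ with }W_x\preceq W_y\text{ and }N(y)\le\eta N(x). \tag{EC.7}$$

To obtain Theorem 1(2), apply (EC.7) with $\eta^{1+r}$ in place of $\eta$ and replace $y$ by $y/\eta$. Taking $\eta<1$ then gives nonexistence in Theorem 1(1).

### EC.3.2 From tail dominance to full dominance

Call $x$ *paired* if it is the concatenation of two identical sequences.

**Lemma EC.5 (Completion).** *There is a constant $C_0$, depending only on $r$ and the law of $X$, with the following property. Suppose $x$ is paired, $M>0$, and*

$$2P(|W_x|>t)\le P(|W_y|>t)\qquad\text{for all }t\ge M. \tag{EC.8}$$

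*For every $\zeta>0$ there is a finite sequence $w$ with*

$$W_x\preceq W_{(y,w)},\qquad N(w)\le C_0M^r+\zeta .$$

*If $r>\min\{2,\beta\}$, one can take $C_0=0$.*

*Proof.* Let $Q(Y,t)$ be the supremum of $P(Y\in I)$ over closed intervals $I$ of length $t$. Adding an independent variable cannot increase $Q$, and $Q(Y,\lambda t)\le\lceil\lambda\rceil Q(Y,t)$.

We use two classical facts (Petrov 1995, Chapter 1). Esseen's inequality states that

$$Q(Y,t)\le Ct\int_{|s|\le1/t}|Ee^{isY}|\,ds$$

with an absolute constant. Also, since $X$ is nondegenerate, its characteristic function satisfies $|\varphi(s)|\le e^{-cs^2}$ on some interval $|s|\le s_0$.

*Step 1: smoothing sequences.* We construct sequences $w_n$ and numbers $T_n\to\infty$ such that

$$\sup_n\int_{|s|\le T_n}|Ee^{isW_{w_n}}|\,ds<\infty,\qquad\sup_nN(w_n)<\infty,$$

with $N(w_n)\to0$ if $r>\min\{2,\beta\}$.

For general $r$, let $w_n$ contain $m_0k$ entries equal to $2^{-k}$ for each $k=1,\ldots,n$. Then $N(w_n)\le m_0\sum_kk2^{-kr}$. On $s_02^{k-1}<|s|\le s_02^k$, the integrand is at most $\exp(-cs_0^2m_0k/4)$. This is at most $4^{-k}$ if the fixed integer $m_0$ is large enough. Take $T_n=s_02^n$.

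If $r>\min\{2,\beta\}$, we use a different sequence. Take $p=2$ when $r>2$, and otherwise take $p\in(\beta,r)$. After decreasing $s_0$,

$$\bar\varphi(s):=\int_0^1\varphi(us)^2\,du\le e^{-c|s|^p}\qquad(|s|\le s_0).$$

For $p=2$, this follows from the bound on $\varphi$. For $p>\beta$, put $Y=X_0+X_1$ and note that

$$1-\bar\varphi(s)=E\Big(1-\frac{\sin sY}{sY}\Big)\ge\tfrac12P(|Y|>2/|s|)\ge\tfrac14G(2/|s|)\ge c|s|^p .$$

Draw $u_1,\ldots,u_n$ independently and uniformly from $[0,1]$, and list each $n^{-1/p}u_i$ twice. With $T_n=s_0n^{1/p}$, the expected value of the required integral is

$$\int_{|s|\le T_n}\bar\varphi(sn^{-1/p})^n\,ds\le\int_{\mathbb R}e^{-c|s|^p}\,ds .$$

Let $w_n$ be a realization satisfying this bound. Then $N(w_n)\le2n^{1-r/p}\to0$.

In both constructions, Esseen's inequality gives $Q(W_{w_n},t)\le C_1t$ for $t\ge1/T_n$, with $C_1$ independent of $n$. Put $Z=81C_1M\,W_{w_n}$ and $\delta=81C_1/T_n$. Take $n$ large enough that $\delta\le1$. Then

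$$Q(Z,t)\le\frac t{81M}\qquad(t\ge\delta M). \tag{EC.9}$$

*Step 2: the paired error concentrates at zero.* Write $U=W_x$. It has the law of $Y-Y'$ for some iid $Y,Y'$. Fix $t>0$ and let $\pi_k=P(kt\le Y<(k+1)t)$. Then $P(|U|\le t)\ge\sum_k\pi_k^2$. For any closed interval $I$ of length $t$, there is an integer $l$ with

$$P(U\in I)\le\sum_k\pi_k(\pi_{k+l}+\pi_{k+l+1}+\pi_{k+l+2})\le3\sum_k\pi_k^2 .$$

By (EC.8), $P(|U|\le M)\ge1/2$. For $t\le M$, the interval $[-M,M]$ is covered by at most $3M/t$ intervals of length $t$. Hence

$$P(|U|\le t)\ge\tfrac13Q(U,t)\ge\frac t{18M}\qquad(0<t\le M). \tag{EC.10}$$

*Step 3: arbitrarily small thresholds.* Let $m=\lceil\log_2(162/\delta)\rceil$. Put

$$Z'=Z+\delta(U_1+\cdots+U_m),$$

where the $U_i$ are copies of $U$ and all terms are independent. We claim that

$$Q(Z',2t)\le\tfrac13Q(U,t)\qquad(0<t\le M). \tag{EC.11}$$

For $t\ge\delta M$, this follows from (EC.9) and (EC.10).

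Let $t<\delta M$, and let $I$ be a closed interval of length $2t$. Consider the event that $Z'\in I$ and $i$ is the first index with $|U_i|\le M$. Condition on all $U_l$ with $l\ne i$. The event confines $Z$ to an interval of length $4\delta M$. Given $Z$ as well, it confines $\delta U_i$ to an interval of length $2t$. The earlier copies all exceed $M$ in absolute value with probability at most $2^{1-i}$. The event therefore has probability at most

$$2^{1-i}\,Q(Z,4\delta M)\,Q(\delta U,2t).$$

The event that $Z'\in I$ and no such index exists has probability at most $2^{1-m}Q(\delta U,2t)$, by conditioning on everything except $U_m$. Now $2^{1-m}\le\delta/81$ and $Q(\delta U,2t)\le(3/\delta)Q(U,t)$. Summing gives

$$P(Z'\in I)\le\Big(\frac{8\delta}{81}+\frac\delta{81}\Big)\frac3\delta\,Q(U,t)=\tfrac13Q(U,t).$$

*Step 4: dominance and cost.* Let $w$ be the sequence generating $Z'$, and take $Z'$ independent of $W_y$. For $0<t\le M$, (EC.10) and (EC.11) give

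$$P(|W_y+Z'|\le t)\le Q(Z',2t)\le P(|U|\le t).$$

The comparison at $t=0$ follows by right continuity. For $t\ge M$, (EC.2) and (EC.8) give $P(|W_y+Z'|>t)\ge P(|U|>t)$. Finally,

$$N(w)=(81C_1M)^rN(w_n)+m\delta^rN(x).$$

The last term tends to zero as $n\to\infty$, so Step 1 gives both cost bounds. ∎

### EC.3.3 Proof of (EC.7)

Since $r\notin\mathcal R$, either $r>\beta$ or $r<\alpha$. In the latter case $r\ne2$, because $\alpha>2$ implies finite variance. The accumulation condition also fails. The following three cases are therefore exhaustive.

**Case 1: $r>\beta$.** Take $x=(1,1)$, so that $P(|W_x|>t)\le2G(t/2)$. Choose $\beta<d<p<r$, and let $y$ have $n$ entries equal to $n^{-1/p}$. By (EC.2), for $t$ above a threshold independent of $n$,

$$P(|W_y|>t)\ge\tfrac14\min\{1,nG(n^{1/p}t)\}\ge\tfrac14\min\{1,c\,n^{1-d/p}G(t/2)\}.$$

For large $n$ and $t$, this is at least $4G(t/2)$. Thus (EC.8) holds for some $M$. Lemma EC.5 applies with $C_0=0$, and $N(y)=n^{1-r/p}\to0$. This proves (EC.7).

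**Case 2: $1-1/r>\max\{\gamma_+,1/2\}$.** Here $r>2$, so again $C_0=0$. Take $x=(1,1)$. If $X$ is bounded, (EC.8) holds with $y=0$ and large $M$, which proves (EC.7).

Otherwise choose $p\in(1,r)$ and $g$ with $\gamma_+<g<1-1/p$. Let $y$ have $n$ entries equal to $n^{-1/p}$. Put $s=-\log G(t/2)$, so that $q(2s)>t/2$.

By (EC.1) and symmetry, all $n$ variables $X_h$ are at least $q(s/(2n))$ with probability at least $2^{-n}e^{-s/2}$. On that event,

$$W_y\ge n^{1-1/p}\,q\Big(\frac s{2n}\Big)\ge c\,n^{1-1/p}(4n)^{-g}q(2s)>t,$$

provided $n$ is large and $t$ is sufficiently large given $n$. For large $t$ we also have $2^{-n}e^{-s/2}\ge4e^{-s}=4G(t/2)$. Thus (EC.8) holds for some $M$ depending on $n$. Since $N(y)\to0$ and $C_0=0$, (EC.7) follows.

**Case 3: $r<\alpha$, $r\ne2$ and $1-1/r<\gamma_-$.** Let $x$ consist of an even number $n$ of ones, so that $N(x)=n$.

If $X$ is bounded, then $\gamma_-=0$ and $r<1$. Take $y=0$ and $M=n\operatorname{ess\,sup}|X|$. Lemma EC.5 gives $N(w)=O(n^r)=o(n)$, which proves (EC.7).

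Suppose $X$ is unbounded. Choose $r<p_1<p_2<p_3<\alpha$ close enough to $r$ that:

- $p_3<2$ if $r<2$, and $p_1<1$ if $r<1$;
- if $r\ge1$, there is a $g$ with $1-1/p_1<g<\min\{\gamma_-,1\}$, and with $g<1/2$ when $r<2$.

Put $A_n=n^{1/p_1}$ and $B_n=n^{1/p_2}$. We show that, for all large even $n$,

$$P(|W_x|>A_nu)\le\tfrac12G(u)\qquad(u\ge u_n), \tag{EC.12}$$

where $u_n$ is finite, and equals a constant $u_0$ when $r<2$.

This suffices. Apply Lemma EC.5 with $y=(A_n)$, $M=A_nu_n$ and $\zeta=1$, recalling that $C_0=0$ for $r>2$. The result has $N(y)+N(w)=O(n^{r/p_1})=o(n)$.

Fix a large $u_0\ge1$. Let $u\ge u_0$ and write $s=-\log G(u)$. Each requirement below that $n$ be large is uniform in $u$. Since $p_2<p_3<\alpha$,

$$P\big(\max_h|X_h|>B_nu\big)\le CnB_n^{-p_3}G(u)\le G(u)/8. \tag{EC.13}$$

*Moderate levels: $s\le2\log n$.* This range is needed only when $r<2$. Let $Y_h=X_h\mathbf 1\{|X_h|\le B_nu\}/(B_nu)$. These variables are symmetric and bounded by one. For large $n$,

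$$\sum_hEY_h^2\le nB_n^{-p_3}E|X|^{p_3}\le1.$$

Since $\cosh y\le1+y^2$ on $[-1,1]$, we have $E\exp(\sum_hY_h)\le e$. Hence

$$P\Big(\Big|\sum_hY_h\Big|>A_n/B_n\Big)\le2e^{1-A_n/B_n}\le n^{-2}/4\le G(u)/4 .$$

Together with (EC.13), this gives (EC.12).

*High levels: $s>2\log n$.* The probability that at least three of the $|X_h|$ exceed $u$ is at most $n^3e^{-3s}\le G(u)/8$. Outside this event and the event in (EC.13), the terms exceeding $u$ contribute at most $2B_nu\le A_nu/2$ in absolute value. Put $\widetilde W=\sum_hX_h\mathbf 1\{|X_h|\le u\}$. It remains to show

$$P(|\widetilde W|>A_nu/2)\le G(u)/4. \tag{EC.14}$$

If $r<1$, then $|\widetilde W|\le nu\le A_nu/2$ for large $n$, and the probability is zero.

If $r\ge1$, represent $|X|$ as $q(\xi)$. The event $|X|\le u$ is the event $\xi\le s$, and $q(s)\le u$. Since $g<\gamma_-$, there is a fixed $s_*\ge1$ such that, on this event and for $s\ge s_*$,

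$$|X|\le q(\xi\vee s_*)\le C\Big(\frac{\xi\vee s_*}s\Big)^gq(s)\le Cu\,s^{-g}(1+\xi)^g .$$

Put $p=1/(1-g)$, so that $p>p_1$, and let $\lambda=6s/(A_nu)$. Symmetry and Lemma EC.3 give

$$\log Ee^{\lambda\widetilde W}\le CnA_n^{-p}s+Cn\,\mathbf 1\{g>1/2\}.$$

The first term is at most $s/2$ for large $n$. The second vanishes if $r<2$. If $r>2$, choose $u_n$ so large that the second term is at most $s/2$ and $s>2\log n$ for all $u\ge u_n$. In either case,

$$P(|\widetilde W|>A_nu/2)\le2e^{-3s+s}\le2n^{-2}G(u).$$

This proves (EC.14) and completes the proof of Theorem 1. ∎

### EC.3.4 Proofs of Corollaries 1 and 2

*Proof of Corollary 1.* The statement about degree one is the definition of $\mathcal R$ at $r=1$.

Suppose $\beta<\infty$. For large $s$ we have $G(2q(s))\ge cG(q(s)/2)>ce^{-s}$. Hence $q(s+d)\ge2q(s)$ for some constant $d>0$, so $\gamma_-=\infty$ and the accumulation condition fails for every $r$. If $\beta<2$, variance is also infinite, and $\mathcal R=[\alpha,\beta]\cap(0,\infty)$.

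If $\beta\ge2$, then either $\alpha\le2\le\beta$, or $\alpha>2$ and variance is finite. In both cases $2\in\mathcal R$. These facts give the other two statements. ∎

*Proof of Corollary 2.* For part 1, Theorem 1 with $K=1$ gives $x,y$ with $W_x\preceq\eta W_y$ and $N(y)\le\eta N(x)/2$. Rescale both so that $N(x)\ge2/\eta$, and pad them with zeros to a common length $L$.

Take lag matrices $\Pi_h=e_1(x_he_2+y_he_3)^\top$ for $h=1,\ldots,L$, and let $H=L+1$. All products $\Pi_h\Pi_l$ vanish. The VAR is therefore stable, with $\Phi_h=\Pi_h$. The contributions $U_{12}$ and $U_{13}$ have the laws of $W_x$ and $W_y$, and

$$C_{12}(S,r)=\frac{N(x)}{1+N(x)+N(y)}\ge\frac1{1+\eta}>1-\eta .$$

For part 2, $X$ is unbounded and Case 3 applies with $r=1$. Let $x$ consist of $n$ ones, with $n$ large and even, and put $M=A_nu_0$. Let $D$ bound the density of $X$, and put $L=\max\{1,36Du_0\}$.

For $t\ge M$, (EC.12) gives $P(|W_x|>t)\le P(LA_n|X|>t)$. It also gives $P(|W_x|\le M)\ge1/2$, so (EC.10) applies. For $t\le M$,

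$$P(LA_n|X|\le t)\le\frac{2Dt}{LA_n}\le\frac t{18M}\le P(|W_x|\le t).$$

Thus $W_x\preceq LA_nX$. Take the nilpotent VAR(1) matrix $b\,e_1(e_2+\cdots+e_{n+1})^\top$ with $b=\eta/(LA_n)$. The own contribution has the law of $X$. The combined external contribution has the law of $bW_x\preceq\eta X$. The external share is $nb/(1+nb)$, which tends to one because $p_1>1$. ∎

## EC.4 Uniqueness under regular variation

Assume the conditions of Theorem 2. Write $\pi(a)=\tau(a)$ if $\nu<2$, and $\pi(a)=(\sigma^2(a),\tau(a))$ if $\nu>2$. Inequalities between values of $\pi$, including strict ones, hold in every coordinate. Let $a^n$ denote $n$ concatenated copies of $a$.

### EC.4.1 Dominance of repeated paths

**Lemma EC.6 (Eventual dominance).** *If $U_a$ and $U_b$ have bounded densities and $0<\pi(a)<\pi(b)$, then $U_{a^n}\preceq U_{b^n}$ for all large $n$.*

*Proof.* *Central range.* If $\nu<2$, choose $d_n$ with $nG(d_n)\to1$ and put $\kappa_a=\tau(a)^{1/\nu}$. If $\nu>2$, put $d_n=\sqrt n$ and $\kappa_a=\sigma(a)$. By (3) and the stable or Gaussian central limit theorem, $U_{a^n}/d_n\Rightarrow\kappa_aZ$. The symmetric variable $Z$ does not depend on $a$ and has a continuous, strictly positive density.

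Gnedenko's local limit theorem states that, for summands with a bounded density, the densities of these normalized sums converge uniformly (Ibragimov and Linnik 1971, Theorem 4.3.1). The same statements hold for $b$, and $\kappa_a<\kappa_b$.

*Tail range.* Let $t_n/d_n\to\infty$. If $\nu>2$, we use Theorem 1.9 of Nagaev (1979). It applies to centered iid summands with a moment above two and a regularly varying right tail of index $\nu>2$. With symmetry, it gives

$$P(|U_{a^n}|>t_n)\sim P(\kappa_a|Z|>t_n/d_n)+n\tau(a)G(t_n). \tag{EC.15}$$

If $\nu<2$, the corresponding formula is

$$P(|U_{a^n}|>t_n)\sim n\tau(a)G(t_n). \tag{EC.16}$$

This is the classical estimate associated with Heyde (1968), and its proof in the symmetric case is short. Write $U_{a^n}=Y_1+\cdots+Y_n$ with iid summands distributed as $U_a$, and fix $\delta\in(0,1)$. An exceedance requires one of three events:

1. Some $|Y_h|$ exceeds $(1-\delta)t_n$.
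2. For some $h$, both $|Y_h|$ and $|U_{a^n}-Y_h|$ exceed $\delta t_n$.
3. The sum of the terms with $|Y_h|\le\delta t_n$ exceeds $t_n$ in absolute value.

Divide their probabilities by $n\tau(a)G(t_n)$, which tends to zero. The first has upper limit at most $(1-\delta)^{-\nu}$. The second tends to zero, because $U_{a^{n-1}}/t_n\to0$ in probability. The third has upper limit at most $\nu\delta^{2-\nu}/(2-\nu)$, by Chebyshev's inequality and Karamata's theorem.

For the lower bound, apply Bonferroni's inequality to the events $\{|Y_h|>(1+\delta)t_n,\ |U_{a^n}-Y_h|\le\delta t_n\}$. The resulting lower limit is at least $(1+\delta)^{-\nu}$. Letting $\delta\to0$ proves (EC.16).

*All thresholds.* Suppose $P(|U_{a^n}|>t_n)>P(|U_{b^n}|>t_n)$ along a subsequence. Necessarily $t_n>0$, and we may assume that $t_n/d_n\to u\in[0,\infty]$.

If $u=0$, uniform convergence of densities gives

$$\frac{P(|U_{a^n}|\le t_n)}{P(|U_{b^n}|\le t_n)}\to\frac{\kappa_b}{\kappa_a}>1,$$

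which contradicts the supposed inequality. If $0<u<\infty$, weak convergence gives a contradiction because $P(\kappa_a|Z|>u)<P(\kappa_b|Z|>u)$.

If $u=\infty$, the ratio of the two exceedance probabilities has upper limit at most $\tau(a)/\tau(b)<1$. This follows from (EC.16) when $\nu<2$. When $\nu>2$ it follows from (EC.15), since the ratio of the Gaussian terms tends to zero. This is again a contradiction. ∎

### EC.4.2 Proofs of Theorem 2 and Corollary 3

*Proof of Theorem 2.* The tail constant respects $\preceq$ by (3), and so does variance. The listed scores are therefore risk accounts.

Conversely, let $V$ be a risk account. Choose a path $o$ with $\tau(o)>0$ for which $U_o$ has a bounded density. Such a path is obtained by concatenating the loading in the density assumption with a loading whose tail constant is positive. Then $\pi(o)>0$.

Suppose $\pi(a)\le\pi(b)$. For each $m$, the paths $(a^m,o)$ and $(b^m,o,o)$ satisfy the hypotheses of Lemma EC.6. Additivity and (2) give

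$$mV(a)+V(o)\le mV(b)+2V(o).$$

Letting $m\to\infty$ yields $V(a)\le V(b)$.

Consequently,

$$\phi\big(\pi(a)-\pi(b)\big)=V(a)-V(b)$$

is a well-defined additive function on the group of differences of values of $\pi$. It is nonnegative on the nonnegative elements of that group.

The group contains $\pi(so)+\pi(to)$ for all $s,t>0$. This set has nonempty interior. That is immediate for $\nu<2$. For $\nu>2$, it holds because $(s,t)\mapsto(s^2+t^2,s^\nu+t^\nu)$ has nonzero Jacobian when $s\ne t$. The group is therefore all of $\mathbb R$ or $\mathbb R^2$, respectively.

An additive function that is nonnegative on the nonnegative orthant is linear with nonnegative coefficients. Since $V=\phi\circ\pi$ is nonzero, the theorem follows. ∎

*Proof of Corollary 3.* Under ellipticity, $\Omega^\dagger$ is proportional to the shape matrix, and to $\Sigma$ when covariance exists (Zhu et al. 2026, Theorem EC.1). The standardized coordinates $e_j^\top\varepsilon/(\omega^\dagger_{jj})^{1/2}$ therefore have a common law. Their tail constant is positive by (3).

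Hence $\tau(a^{ij})=c\sum_h|x_{ijh}|^\nu$ with $c>0$ independent of $i$ and $j$. When $\nu>2$, likewise $\sigma^2(a^{ij})=c'\sum_hx_{ijh}^2$. Theorem 2 and row normalization give both conclusions. ∎
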